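\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
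\newcommand{\tg}{\tilde{\gamma}}

\begin{document}
\title{A Short Convergence Proof for Gradient Tracking Algorithms with Inexact Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
VRA-DSGT and its deterministic counterpart VRA-DGT are single-timescale gradient tracking algorithms for networks with noisy links. Zhao and Liu, who introduced them, showed that they converge at the rate $\cO(k^{-1})$ in the mean square sense on smooth and strongly convex problems. We give a short, self-contained proof of this theorem. The errors of the algorithm form a chain, which is closed into a loop only by the speed of the iterates. Once every error is measured against the running maximum of this speed, one scalar induction bounds the errors one after another. No Lyapunov inequality is needed, and the conditions that served to balance its terms can be dropped. Applied to a sample path, the same argument gives the almost sure rate $\cO(k^{-b}\ln(k+1))$.

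\noindent\textbf{Key words.} distributed optimization, inexact communication, gradient tracking, Chung's lemma

\section{Introduction}

A network of $n$ agents seeks to solve
\begin{equation}\label{model}
\min_{x\in\mathbb{R}^d} f(x):=\frac1n\sum_{j=1}^n f_j(x),
\end{equation}
where $f_j$ is known to agent $j$ alone. In the stochastic case $f_j(x)=\E[F_j(x;\xi_j)]$, and the agent can only sample gradients of $F_j$. Communication is inexact: each message arrives with an additive error, which may come from the channel, a quantizer or a privacy mechanism.

Srivastava and Nedi\'c \cite{SN} treat such errors in distributed gradient descent by damping the consensus step, and Shah and Bollapragada \cite{SB} use damping in stochastic gradient tracking. Pu \cite{Pu} prevents noise from building up in the tracker by exchanging cumulative gradients. Wang and Ba\c{s}ar \cite{WB} obtain exact convergence for a scheme of this type, and Zhao, Song and Liu \cite{ZSL} reach the rate $\cO(k^{-1+\delta})$ with a Variance-Reduced Aggregation (VRA) mechanism. Zhao and Liu \cite{ZL} apply VRA to both of the exchanged variables and combine it with the hybrid gradient estimator of \cite{CO,XKK}. Their main theorem \cite[Theorem 1]{ZL} states that the resulting algorithm, VRA-DSGT, attains the mean square rate $\cO(k^{-b})$ with stepsizes of order $k^{-b}$, $b\in(1/2,1]$, on a single timescale.

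The proof in \cite{ZL} derives four coupled inequalities for squared errors and adds them. The sum contracts only if each cross term is dominated by a negative term of another inequality, so the constants must be tracked and the parameters balanced. The proof also imports a bound on the VRA error from \cite{ZSL} and two lemmas on numerical sequences. We know of no simpler proof in the literature. Lyapunov sums are likewise used for general coupled recursions \cite{SC} and in recent work on noisy directed networks \cite{WWC}. The contributions of the present paper are the following.
\begin{itemize}
\item[(i)] We prove the main theorem of \cite{ZL} without adding the errors together (Theorem~\ref{thm:ms}). They drive one another in the order
\[
\text{estimation}\ \to\ \text{tracking}\ \to\ \text{agreement}\ \to\ \text{optimality},
\]
and all feedback passes through the speed $\|\x_{k+1}-\x_k\|/\alpha_k$. Let $M_k$ be one plus the running maximum of the root mean square speed. Each error in turn is $\cO(k^{-b/2}M_k)$, and then so is the speed. Hence $M_k$ is bounded and the rate follows. The sizes of the coupling constants play no role, so the result holds for all $b\in(0,1]$ and under weaker conditions on the parameters.
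\item[(ii)] The same steps give the almost sure rates of \cite{ZL} for diminishing stepsizes (Theorem~\ref{thm:as}). The sample Lipschitz constants no longer need to be bounded.
\end{itemize}

The tools are classical. Proposition~\ref{prop:chung} is a weighted form of Chung's lemma \cite{Chung}; see \cite{JLMQ} for other extensions. Inequalities between unsquared gradient tracking errors go back to Qu and Li \cite{QL}. Closing a cycle of estimates through running maxima is the small-gain method, which Nedi\'c, Olshevsky and Shi \cite{NOS} use to prove linear convergence of gradient tracking. Pu, Olshevsky and Paschalidis \cite{POP} derive rates for distributed stochastic gradient descent from a separately proved bound on the iterates. Our contribution is to cut the loop of VRA-DSGT at the speed, where its gain tends to zero, so that boundedness and the rate are obtained together.

Section~\ref{sec:alg} recalls the algorithms and Section~\ref{sec:conv} proves the rates. The lemmas are proved in the appendices; Appendix B is needed only for the almost sure rate.

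We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. The vector of ones is $\one$, and $\J:=\one\one^\intercal/n$. Row $i$ of a matrix $\bu\in\mathbb{R}^{n\times d}$ belongs to agent $i$. The average of the rows is $\bar u$, and $\bar\bu:=\J\bu=\one\bar u^\intercal$. The letter $C$ denotes a constant that does not depend on $k$ and may change between occurrences. The notation $a_k=\cO(b_k)$ means $a_k\le Cb_k$, and $a_k\asymp b_k$ means that this holds in both directions. In almost sure statements the constant may depend on the sample path.

\section{VRA-DGT and VRA-DSGT Algorithms}\label{sec:alg}

Let $\W=[w_{ij}]$ be a nonnegative weight matrix whose positive entries mark the edges of the communication graph. Let $\W_d$ be its diagonal part, and put $\tilde\W:=\W-\W_d$ and $\W_\gamma:=(1-\gamma)\I+\gamma\W$. For $\x$ with rows $x_i$, let $\g(\x)$ and $\G_k(\x)$ have rows $\nabla f_i(x_i)$ and $\nabla F_i(x_i;\xi_{i,k})$ respectively. The matrices $\zeta^s_k$ and $\zeta^x_k$ collect the information-sharing noises $\zeta^s_{i,k}$ and $\zeta^x_{i,k}$. Algorithm~\ref{alg} is \cite[Algorithm 1]{ZL} in this notation.

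\begin{algorithm}[ht]
\caption{VRA-DGT and VRA-DSGT \cite{ZL}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE deterministic $\x_1=\z_1^x$, $\s_1=\z_1^s$ and $\alpha_k,\beta_k,\gamma_k,\lambda_k,\tg\in(0,1]$; $\q_1=\g(\x_1)$ for VRA-DGT and $\q_1=\G_1(\x_1)$ for VRA-DSGT.
\FOR{$k=1,2,\dots$}
\STATE $\s_{k+1}=(1-\tg)\s_k+\tg(\z_k^s+\W_d\s_k)+\q_k$
\STATE $\x_{k+1}=(1-\gamma_k)\x_k+\gamma_k(\z_k^x+\W_d\x_k)-\alpha_k(\s_{k+1}-\s_k)$
\STATE $\q_{k+1}=\begin{cases}\g(\x_{k+1})&\text{(VRA-DGT)}\\ (1-\lambda_k)\big(\q_k-\G_{k+1}(\x_k)\big)+\G_{k+1}(\x_{k+1})&\text{(VRA-DSGT)}\end{cases}$
\STATE $\z^s_{k+1}=(1-\beta_k)\z^s_k+\tilde\W\big(\s_{k+1}-(1-\beta_k)\s_k+\beta_k\zeta^s_{k+1}\big)$
\STATE $\z^x_{k+1}=(1-\beta_k)\z^x_k+\tilde\W\big(\x_{k+1}-(1-\beta_k)\x_k+\beta_k\zeta^x_{k+1}\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Step 2} accumulates and mixes the gradient estimates, and \textbf{Step 3} descends along the increment $\y_k:=\s_{k+1}-\s_k$. \textbf{Step 4} estimates the local gradients. \textbf{Steps 5 and 6} are the VRA mechanism, which estimates the weighted sums over neighbors. The three estimation errors are
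\[
\e^q_k:=\q_k-\g(\x_k),\qquad \e^s_k:=\z^s_k-\tilde\W\s_k,\qquad \e^x_k:=\z^x_k-\tilde\W\x_k,
\]
and $\e^q_k=\mathbf 0$ for VRA-DGT. With $\h_k:=\g(\x_k)+\e^q_k+\tg\e^s_k$, Step 2 reads $\s_{k+1}=\W_{\tg}\s_k+\h_k$. Therefore, for doubly stochastic $\W$,
\begin{align}
\y_{k+1}&=\W_{\tg}\y_k+\h_{k+1}-\h_k,\qquad \bar\y_k=\J\h_k,\label{alg:y}\\
\x_{k+1}&=\W_{\gamma_k}\x_k+\gamma_k\e^x_k-\alpha_k\y_k.\label{alg:x}
\end{align}

\section{Convergence Analysis}\label{sec:conv}

We state the assumptions and three elementary facts, and then turn to the rates.

\begin{ass}[\textbf{objective function}]\label{ass:f}
Each $\nabla f_i$ is $L$-Lipschitz, and $f$ is $\mu$-strongly convex.
\end{ass}
We denote the minimizer of $f$ by $x^*$ and put $f^*:=f(x^*)$.

\begin{ass}[\textbf{networks}]\label{ass:w}
The graph is undirected and connected, and $\W$ is doubly stochastic with at least one positive diagonal entry.
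\end{ass}
The matrix $\W^\intercal\W$ is then primitive, so $\eta_w:=1-\|\W-\J\|_2>0$ by the Perron--Frobenius theorem. Since $\W_\gamma-\J=(1-\gamma)(\I-\J)+\gamma(\W-\J)$,
\begin{equation}\label{eta}
\|\W_\gamma-\J\|_2\le 1-\eta_w\gamma,\qquad \gamma\in[0,1],
\end{equation}
and $\eta_w$ is the largest constant with this property.

Let $\cF^\zeta_k$ be the $\sigma$-field generated by $\zeta^s_t,\zeta^x_t$, $2\le t\le k$. Let $\cF_k$ be generated by $\cF^\zeta_k$ and the samples $\xi_{i,t}$, $t\le k$. Note that $\x_{k+1}$ is $\cF_k$-measurable.

\begin{ass}[\textbf{information-sharing noise}]\label{ass:z}
For some $p_1\ge2$ and $\sigma_\zeta>0$, every $\zeta\in\{\zeta^s_{i,k+1},\zeta^x_{i,k+1}\}$ satisfies $\E[\zeta\,|\,\cF^\zeta_k]=0$ and $\E[\|\zeta\|^{p_1}|\,\cF^\zeta_k]\le\sigma_\zeta^{p_1}$.
\end{ass}

\begin{ass}[\textbf{stochastic gradient}]\label{ass:g}
Each $\xi_{i,k}$ is a copy of $\xi_i$ independent of $\cF_{k-1}$. For some $p_2\ge2$, $\sigma_\xi>0$ and all $x,y\in\mathbb{R}^d$,
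\begin{gather*}
\E[\nabla F_i(x;\xi_i)]=\nabla f_i(x),\qquad \E\|\nabla F_i(x;\xi_i)-\nabla f_i(x)\|^{p_2}\le\sigma_\xi^{p_2},\\
\E\|\nabla F_i(x;\xi_i)-\nabla F_i(y;\xi_i)\|^2\le L^2\|x-y\|^2.
\end{gather*}
\end{ass}

These follow from Assumptions 1--4 of \cite{ZL}; we have only made explicit the fresh sampling used in \cite[Appendix A.1]{ZL}. Gradients grow at most linearly, so by induction all iterates are square integrable.

The following form of Chung's lemma is the only result on sequences that we need.

\begin{prop}\label{prop:chung}
Let $r>0$, let $m_k>0$ be nondecreasing, and let $\liminf_k k\theta_k>r$. If a real sequence $u_k$ satisfies
\[
u_{k+1}\le(1-\theta_k)u_k+C\theta_kk^{-r}m_{k+1}\quad\text{with }\theta_k\le1
\]
for all large $k$, then $u_k=\cO(k^{-r}m_k)$.
\end{prop}
\begin{proof}
Choose $\epsilon\in(0,1)$ and $k_0$ such that the hypothesis and $(1-\epsilon)\theta_k\ge r/k$ hold for $k\ge k_0$. Choose $K\ge C/\epsilon$ such that $u_k\le Kk^{-r}m_k$ for $k\le k_0$. If this bound holds at some $k\ge k_0$, then
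\[
u_{k+1}\le Kk^{-r}m_{k+1}(1-\theta_k+\epsilon\theta_k)\le Kk^{-r}m_{k+1}(1-r/k)\le K(k+1)^{-r}m_{k+1},
\]
because $1-r/k\le(1+1/k)^{-r}$.
\end{proof}

The next two lemmas record how the errors evolve in one iteration. The identities in the first one are known \cite{CO,ZSL,ZL}.

\begin{lem}[\textbf{estimation errors}]\label{lem:e}
The VRA errors satisfy
\[
\e^s_{k+1}=(1-\beta_k)\e^s_k+\beta_k\tilde\W\zeta^s_{k+1},\qquad \e^x_{k+1}=(1-\beta_k)\e^x_k+\beta_k\tilde\W\zeta^x_{k+1}.
\]
For VRA-DSGT under Assumption~\ref{ass:g},
\[
\e^q_{k+1}=(1-\lambda_k)\e^q_k+\lambda_k\varepsilon_{k+1}+\Delta_{k+1},
\]
where $\varepsilon_k$ and $\Delta_k$ are martingale differences for $(\cF_k)$ with $\E[\|\varepsilon_{k+1}\|^{p_2}|\cF_k]\le C$ and $\E[\|\Delta_{k+1}\|^2|\cF_k]\le L^2\|\x_{k+1}-\x_k\|^2$.
\end{lem}
\begin{proof}
See Appendix A.1.
\end{proof}

Let $|\bu|$ stand either for the $L^2$ norm $(\E\|\bu\|^2)^{1/2}$, or for $\|\bu\|$ on a fixed sample path. In both cases, define the estimation, tracking, agreement and optimality errors and the speed by
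\begin{gather*}
E_k:=|\e^q_k|+|\e^s_k|+|\e^x_k|,\qquad Y_k:=|\y_k-\bar\y_k|,\qquad X_k:=|\x_k-\bar\x_k|,\\
Z_k:=|\bar\x_k-\one x^{*\intercal}|,\qquad S_k:=|\x_{k+1}-\x_k|/\alpha_k.
\end{gather*}

\begin{lem}[\textbf{chain of errors}]\label{lem:chain}
Let Assumptions~\ref{ass:f} and \ref{ass:w} hold, $\gamma_k=c_1\alpha_k$ and $\kappa:=1+2c_1+L$. Then
\begin{align}
Y_{k+1}&\le(1-\eta_w\tg)Y_k+E_k+E_{k+1}+L\alpha_kS_k,\label{Y}\\
X_{k+1}&\le(1-\eta_w\gamma_k)X_k+\kappa\alpha_k(E_k+Y_k),\label{X}\\
Z_{k+1}&\le(1-\mu\alpha_k+L^2\alpha_k^2/2)Z_k+\kappa\alpha_k(E_k+X_k),\label{Z}\\
S_k&\le\kappa(E_k+Y_k+X_k+Z_k).\label{S}
\end{align}
\end{lem}
\begin{proof}
See Appendix A.2.
\end{proof}

\subsection{Convergence Rate in the Mean Square Sense}

The quantity to be bounded is
\[
\cL_k:=\|\y_k-\bar\y_k\|^2+\|\x_k-\bar\x_k\|^2+\big(f(\bar x_k)-f^*\big)+\|\e^q_k\|^2.
\]
In \cite{ZL} it is called $\cL^S_k$ for VRA-DSGT and $\cL^D_k$ for VRA-DGT. For $b\in(0,1]$, we call a positive sequence $\theta_k$ \emph{$b$-admissible} if
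\[
\theta_k=\cO(k^{-b})\qquad\text{and}\qquad\liminf_{k\to\infty}k\theta_k>b/2 .
\]

\begin{thm}\label{thm:ms}
Let Assumptions~\ref{ass:f}--\ref{ass:g} hold with $p_1=p_2=2$, and let $\gamma_k=c_1\alpha_k$, $\lambda_k=c_2\alpha_k$ with $c_1,c_2>0$. If $\mu\alpha_k$, $\eta_w\gamma_k$, $\lambda_k$ and $\beta_k$ are $b$-admissible, then VRA-DSGT satisfies $\E[\cL_k]=\cO(k^{-b})$. In particular,
\begin{itemize}
\item[(i)] $\E[\cL_k]=\cO(k^{-b})$ if $\alpha_k\asymp k^{-b}$ with $b\in(0,1)$, $\beta_k=\cO(\alpha_k)$ and $\liminf_k k\beta_k>b/2$;
\item[(ii)] $\E[\cL_k]=\cO(k^{-1})$ if $\alpha_k=\frac{a_2}{k+a_1}$ and $\beta_k=\frac{a_3}{k+a_1}$ with $a_2\min\{\mu,c_1\eta_w,c_2\}>\frac12$ and $a_3>\frac12$.
\end{itemize}
The same holds for VRA-DGT, without Assumption~\ref{ass:g} and the conditions on $\lambda_k$ and $c_2$.
\end{thm}

\begin{proof}
Take $|\cdot|$ to be the $L^2$ norm, and define the finite nondecreasing sequence
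\[
M_k:=1+\max_{t\le k}S_t .
\]

\textbf{Step 1: the estimation errors.} By Lemma~\ref{lem:e}, each estimation error obeys a recursion
\[
\bu_{k+1}=(1-\theta_k)\bu_k+\theta_k\bw_{k+1},
\]
where $\theta_k$ is $\beta_k$ or $\lambda_k$, $\bw_{k+1}$ is orthogonal to $\bu_k$ in $L^2$, and $|\bw_{k+1}|=\cO(M_k)$. For $\e^q_k$ the last bound holds because $|\Delta_{k+1}|/\lambda_k\le LS_k/c_2$. Put $\theta_k':=2\theta_k-\theta_k^2\in[\theta_k,1]$. Then
\[
|\bu_{k+1}|^2=(1-\theta_k)^2|\bu_k|^2+\theta_k^2|\bw_{k+1}|^2\le(1-\theta'_k)|\bu_k|^2+C\theta'_kk^{-b}M_k^2 .
\]
Since $\liminf_k k\theta_k'>b$, Proposition~\ref{prop:chung} gives $|\bu_k|^2=\cO(k^{-b}M_k^2)$. Thus $E_k=\cO(k^{-b/2}M_k)$.

\textbf{Step 2: along the chain.} Note that $\alpha_kS_k=\cO(k^{-b/2}M_k)$. Apply Proposition~\ref{prop:chung}, with $r=b/2$ and $m_k=M_k$, to (\ref{Y}), (\ref{X}) and (\ref{Z}) in this order. The corresponding values of $\theta_k$ are $\eta_w\tg$, $\eta_w\gamma_k$ and $\mu\alpha_k-L^2\alpha_k^2/2$. All three satisfy $\liminf_k k\theta_k>b/2$, and the last two are of order $\alpha_k$ for large $k$. Each inequality is driven only by quantities that have already been bounded. Using (\ref{S}) at the end, we obtain
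\begin{equation}\label{all}
E_k,\ Y_k,\ X_k,\ Z_k,\ S_k=\cO(k^{-b/2}M_k).
\end{equation}

\textbf{Step 3: closing the loop.} By (\ref{all}), there is $k_0$ such that $S_t\le M_t/2$ for all $t>k_0$. Hence $M_k\le M_{k_0}+M_k/2$, that is, $M_k\le2M_{k_0}$ for all $k$. All five quantities in (\ref{all}) are therefore $\cO(k^{-b/2})$. Since $f(x)-f^*\le\frac L2\|x-x^*\|^2$,
\[
\E[\cL_k]\le Y_k^2+X_k^2+\frac{L}{2n}Z_k^2+E_k^2=\cO(k^{-b}).\qedhere
\]
\end{proof}

Theorem~\ref{thm:ms} contains \cite[Theorem 1]{ZL}. That theorem requires $\alpha_k$ to be nonincreasing, $\beta_k\le c_3\alpha_k$, $c_2\le1/(\sqrt2\alpha_1)$ and
\[
\delta^S:=\min\Big\{\mu,\ \frac{\tg\eta_w}{\alpha_1}-\frac{2}{c_1\eta_w},\ c_1\eta_w-\frac{8L^2}{n},\ 2c_2-\frac8n\Big\}>0 .
\]
Its part (ii) assumes $a_3\ge1$ and $a_2>2/\delta^S$, which gives $a_2\min\{\mu,c_1\eta_w,c_2\}>1$. Its part (i) takes $\alpha_k\asymp k^{-b}$ with $b\in(1/2,1)$. It is proved through \cite[Proposition 1]{ZL}, which requires $\beta_k\asymp k^{-b'}$ with $b'\in(1/2,1)$, or $\beta_k=a/(k+a_1)$ with $a\ge1$. In either case $\liminf_k k\beta_k\ge1>b/2$. The diminishing-stepsize parts of \cite[Theorem 2]{ZL} follow in the same way.

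\begin{rem}
The statement of \cite[Theorem 1(i)]{ZL} does not repeat the lower bound on $\beta_k$ that its proof uses. Such a bound is necessary, and our threshold $b/2$ cannot be lowered. Take $n=2$, $d=1$, $\W=\J$, $F_i=f_i=x^2/2$ and zero initial values. Let $\zeta^x_2=\omega\one$ for a uniform random sign $\omega$, and let all other noises vanish. The choice $\tg=1$, $c_1=c_3=5$, $c_2=3$, $\alpha_k=k^{-b}/5$, $\beta_k=a/k$ with $0<a<b/2$ meets all the printed conditions. For $k\ge2$,
\[
\bar x_{k+1}=(1-\alpha_k)\bar x_k+c_1\alpha_k\omega\pi_k,\qquad \pi_k:=\frac{\beta_1}{2}\prod_{t=2}^{k-1}(1-\beta_t)\asymp k^{-a}.
\]
Since $\bar x_2=0$ and $\pi_k$ decreases, induction gives $\omega\bar x_{k+1}\ge c_1\alpha_2\pi_k$. So $\cL_k$ is at least of order $k^{-2a}$, and it is not $\cO(k^{-b})$.
\end{rem}

\subsection{Convergence Rate in the Almost Sure Sense}

Steps 2 and 3 above use no probability. An almost sure rate thus requires only a pathwise replacement for Step 1.

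\begin{thm}\label{thm:as}
Let the conditions of Theorem~\ref{thm:ms} hold. Let $\beta_k$ be $b'$-admissible for some $b'\in[b,1]$, and let Assumption~\ref{ass:z} hold with $p_1>2/b'$. For VRA-DSGT, let also $b>1/2$, and let Assumption~\ref{ass:g} hold with $p_2>2/b$. Then for both algorithms
\[
\cL_k=\cO\big(k^{-b}\ln(k+1)\big)\quad\text{a.s.}
\]
\end{thm}

\begin{proof}
Put $r_k:=\sqrt{k^{-b}\ln(k+1)}$. By Lemma~\ref{lem:e} and Lemma~\ref{lem:as} in Appendix B, $\|\e^s_k\|+\|\e^x_k\|=\cO(r_k)$ a.s. For VRA-DSGT, write $\e^q_k=\bu_k+\bv_k$ with $\bv_1=\mathbf 0$ and
\[
\bu_{k+1}=(1-\lambda_k)\bu_k+\lambda_k\varepsilon_{k+1},\qquad \bv_{k+1}=(1-\lambda_k)\bv_k+\Delta_{k+1}.
\]
Lemma~\ref{lem:as} gives $\|\bu_k\|=\cO(r_k)$ a.s. For large $k$ we have $(1+1/k)^b(1-\lambda_k)^2\le1$, so $V_k:=k^b\|\bv_k\|^2$ satisfies
\[
\E[V_{k+1}|\cF_k]\le V_k+D_k,\qquad D_k:=L^2(k+1)^b\|\x_{k+1}-\x_k\|^2 .
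\]
The bound on the speed in the proof of Theorem~\ref{thm:ms} gives $\E[D_k]=\cO(k^{-2b})$, so $\sum_kD_k<\infty$ a.s. By the Robbins--Siegmund theorem \cite{RS}, a nonnegative adapted sequence satisfying such an inequality, with nonnegative, adapted and a.s.\ summable $D_k$, has a finite limit a.s. Hence $\|\bv_k\|=\cO(k^{-b/2})$ a.s.

Now take $|\cdot|=\|\cdot\|$. We have shown that $E_k=\cO(r_k)$ on almost every sample path. On such a path, Step 2 with $m_k=M_k\sqrt{\ln(k+1)}$ gives $Y_k,X_k,Z_k,S_k=\cO(r_kM_k)$. Since $r_k\to0$, Step 3 shows that $M_k$ is bounded, and $\cL_k=\cO(r_k^2)$ follows.
\end{proof}

Theorem~\ref{thm:as} recovers \cite[Theorems 3 and 4(i)]{ZL}, read with the hypothesis $\beta_k\asymp k^{-b'}$, $\frac{p_1}{2(p_1-1)}<b'<1$, of \cite[Proposition 2]{ZL}, on which their proofs rely. Indeed, $\beta_k=\cO(\alpha_k)$ forces $b'\ge b$, and \cite[Theorem 3]{ZL} assumes $b>\frac{p_2}{2(p_2-2)}$. It remains to note that $\frac{p}{2(p-2)}>\frac{p}{2(p-1)}>\max\{\frac12,\frac2p\}$ for $p>2$.

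\begin{rem}
Lemma~\ref{lem:chain} also covers VRA-DGT with a small constant stepsize $\alpha$. Fix $B>2L\kappa/\mu$ and $A>\kappa(L+B)/(c_1\eta_w)$, and let $\alpha<\min\{\mu/L^2,\ \eta_w\tg/(\kappa(L+A))\}$. By (\ref{Y})--(\ref{S}), $U_k:=Y_k+AX_k+BZ_k$ satisfies $U_{k+1}\le(1-\theta)U_k+C(E_k+E_{k+1})$ for some constant $\theta\in(0,1)$. If $\beta_k$ is $b$-admissible, Step 1 (with $1$ in place of $M_k$) and Proposition~\ref{prop:chung} give $\E[\cL_k]=\cO(k^{-b})$. If also $p_1>2/b$, using Lemma~\ref{lem:as} instead of Step 1 gives $\cL_k=\cO(k^{-b}\ln(k+1))$ a.s. We do not reproduce the stepsize range or the explicit constants that \cite{ZL} states for this case.
\end{rem}

\textbf{Conclusion.} With diminishing stepsizes, the errors of VRA-DGT and VRA-DSGT form a chain whose feedback gain tends to zero. The mean square rate therefore follows from one orthogonality relation, the triangle inequality and Chung's lemma. The ratios $c_1$ and $c_2$ are arbitrary for stepsizes of order $k^{-b}$ with $b<1$. For the rate $\cO(k^{-1})$ they need only satisfy the lower bound in Theorem~\ref{thm:ms}(ii).

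\section*{Appendix A: Proofs of Lemmas \ref{lem:e} and \ref{lem:chain}}

\noindent\textbf{A.1. Proof of Lemma \ref{lem:e}}
\begin{proof}
For the VRA errors, subtract $\tilde\W\s_{k+1}$ and $\tilde\W\x_{k+1}$ from Steps 5 and 6 of Algorithm~\ref{alg}. For $\e^q_k$, put $\mathbf N:=\G_{k+1}-\g$. Step 4 of the algorithm gives
\[
\e^q_{k+1}=(1-\lambda_k)\big(\e^q_k-\mathbf N(\x_k)\big)+\mathbf N(\x_{k+1}).
\]
So we take $\varepsilon_{k+1}:=\mathbf N(\x_k)$ and $\Delta_{k+1}:=\mathbf N(\x_{k+1})-\mathbf N(\x_k)$. Both $\x_k$ and $\x_{k+1}$ are $\cF_k$-measurable, and centering does not increase a second moment. The stated properties thus follow from Assumption~\ref{ass:g}, row by row.
\end{proof}

\noindent\textbf{A.2. Proof of Lemma \ref{lem:chain}}
\begin{proof}
Let $\bP:=\I-\J$. Since $\bP\W_\gamma=(\W_\gamma-\J)\bP$, (\ref{eta}) gives $|\bP\W_\gamma\bu|\le(1-\eta_w\gamma)|\bP\bu|$. Also $|\h_{k+1}-\h_k|\le L\alpha_kS_k+E_k+E_{k+1}$. Applying $\bP$ to (\ref{alg:y}) and (\ref{alg:x}) now yields (\ref{Y}) and (\ref{X}).

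By (\ref{alg:y}), $\bar\y_k=\one\nabla f(\bar x_k)^\intercal+\bv_k$, where $\bv_k:=\J(\h_k-\g(\bar\x_k))$ satisfies $|\bv_k|\le LX_k+E_k$. Thus (\ref{alg:x}) gives
\begin{align*}
\bar\x_{k+1}&=\one\big(\bar x_k-\alpha_k\nabla f(\bar x_k)\big)^\intercal+\alpha_k(c_1\J\e^x_k-\bv_k),\\
(\x_{k+1}-\x_k)/\alpha_k&=c_1(\W-\I)\bP\x_k+c_1\e^x_k-\bP\y_k-\one\nabla f(\bar x_k)^\intercal-\bv_k .
\end{align*}
The first identity yields (\ref{Z}), because Assumption~\ref{ass:f} implies
\[
\|x-\alpha\nabla f(x)-x^*\|\le\sqrt{1-2\mu\alpha+L^2\alpha^2}\,\|x-x^*\|\le(1-\mu\alpha+L^2\alpha^2/2)\|x-x^*\| .
\]
The second yields (\ref{S}), because $\|\W-\I\|_2\le2$ and $|\one\nabla f(\bar x_k)^\intercal|\le LZ_k$.
\end{proof}

\section*{Appendix B: Technical Results}

Estimates of the following kind are known \cite{Pel,CGP}, and \cite[Lemma 6]{ZL} quotes one without proof. We derive the version we need from Proposition~\ref{prop:chung}, using the usual truncation and exponential moment method.

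\begin{lem}\label{lem:as}
Let $\theta_k\in(0,1]$ be deterministic and $b$-admissible, and let $p>2/b$. Let $\varepsilon_k$ be martingale differences in $\mathbb{R}^{n\times d}$ for a filtration $(\mathcal H_k)$, with $\E[\|\varepsilon_{k+1}\|^p|\mathcal H_k]\le\sigma^p$ for a constant $\sigma$. If $u_{k+1}=(1-\theta_k)u_k+\theta_k\varepsilon_{k+1}$, then
\[
\|u_k\|=\cO(r_k)\quad\text{a.s.},\qquad r_k:=\sqrt{k^{-b}\ln(k+1)} .
\]
\end{lem}
\begin{proof}
Working entrywise and rescaling, we may assume that $u_k$ is real and $\sigma=1$. Let $\varepsilon'_{k+1}:=\varepsilon_{k+1}1_{\{|\varepsilon_{k+1}|\le1/r_k\}}$, and let $u'_k$ solve the recursion driven by $\varepsilon'_k$ with $u_1'=0$. The probabilities $\mathbb P(\varepsilon'_{k+1}\ne\varepsilon_{k+1})\le r_k^p$ are summable. So almost surely $|u_{k+1}-u'_{k+1}|=(1-\theta_k)|u_k-u_k'|$ for large $k$, and Proposition~\ref{prop:chung} gives $|u_k-u_k'|=\cO(k^{-b/2})$.

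It remains to bound $u'_k$. Put $\tau_k:=k^br_k$ and $t_k:=\tau_{k+1}\theta_k=\cO(r_k)$. The variables $t_k\varepsilon'_{k+1}$ are uniformly bounded. Since $\varepsilon_{k+1}$ is centered, $|\E[\varepsilon'_{k+1}|\mathcal H_k]|\le r_k\E[\varepsilon_{k+1}^2|\mathcal H_k]\le r_k$. Hence
\[
\E\big[e^{t_k\varepsilon'_{k+1}}\big|\mathcal H_k\big]\le1+t_kr_k+Ct_k^2\le e^{Ct_kr_k}
\]
with deterministic constants. As $\tau_{k+1}/\tau_k=1+\frac{b}{2k}+o(\frac1k)$, the number $\rho_k:=(1-\theta_k)\tau_{k+1}/\tau_k$ lies in $[0,1]$ for large $k$. Jensen's inequality then gives
\[
\E\, e^{\tau_{k+1}u'_{k+1}}\le\big(\E\, e^{\tau_ku'_k}\big)^{\rho_k}e^{Ct_kr_k}.
\]
In terms of $\psi_k:=\tau_k^{-1}\ln\E\, e^{\tau_ku'_k}$, this reads $\psi_{k+1}\le(1-\theta_k)\psi_k+C\theta_kr_k$. By Proposition~\ref{prop:chung}, $\psi_k\le Kr_k$ for some constant $K$. Markov's inequality yields
\[
\mathbb P\big(u'_k>(K+2)r_k\big)\le e^{-2\tau_kr_k}=(k+1)^{-2}.
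\]
The same argument applies to $-u'_k$, and the Borel--Cantelli lemma completes the proof.
\end{proof}

\end{document}
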